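# The chromatic number and the lift-and-project ranks of graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph whose stable set polytope is easy to describe has small chromatic number unless it has a large clique. Let $G$ have $n\ge 2$ vertices and clique number $\omega$. We prove that if $k\ge1$ rounds of the Lovász–Schrijver semidefinite operator, or of the Lasserre hierarchy, give the stable set polytope of $G$, then $\chi(G)\le (2k\log n)^{O(\omega)}$. We also prove that if this polytope has a linear or semidefinite extended formulation of size $d$, then $\chi(G)\le(2\log d)^{O(\omega)}$. In both bounds the exponent is optimal up to a constant factor. They follow from a structural theorem: for an absolute constant $c$, every graph with $\chi(G)>(ct^5\log^{10}n)^{\omega-1}$ contains an induced subdivision of $K_t$ in which all edges are subdivided and all path lengths have prescribed parities. Whether the factor $\log n$ can be removed from the rank bound remains open.

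**Key words.** Stable set problem – Lift-and-project – Semidefinite programming – Extended formulations – Chromatic number – Induced subdivisions

## 1. Introduction

Perfect graphs have two celebrated properties: their stable set polytopes have small semidefinite descriptions, and their chromatic numbers are determined by their cliques. We show that, for arbitrary graphs, the first property implies an approximate form of the second.

Our starting point is the work of Lipták and Tunçel [12]. They proved that odd subdivisions of edges do not lower the lift-and-project ranks, and they studied subdivided cliques as basic examples of high rank. We prove that such examples are unavoidable. They occur as induced subgraphs whenever the chromatic number is large compared with the clique number and the logarithm of the number of vertices.

Section 2 defines the $N_+$-rank $r_+(G)$, the Lasserre rank $r_L(G)$, and the linear and semidefinite extension complexities $\mathrm{xc}(G)$ and $\mathrm{xc}_+(G)$ of the stable set polytope. It also states the known results that we use and discusses earlier work.

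Section 3 contains four elementary lemmas on expansion. In Section 4 we use them to prove the structural theorem. For a graph $G$ with $n\ge2$ vertices and clique number $\omega$, it says that
$$\chi(G)>(c_0t^5\log^{10}n)^{\omega-1}$$
forces an induced subdivision of $K_t$ with every edge subdivided and with any prescribed parities. Here $c_0$ is an absolute constant.

In Section 5 we deduce, for an absolute constant $c$, that
$$\chi(G)\le (ck^5\log^{10}n)^{\omega-1}\qquad\text{whenever } k\ge1 \text{ and } \min\{r_+(G),r_L(G)\}\le k .$$
Both ranks are at most the stability number. The bound is thus a Ramsey-type theorem in which the stability number is replaced by a parameter that can be far smaller.

Section 6 treats arbitrary extended formulations. There the number of vertices disappears from the bounds:
$$\chi(G)\le (c\log \mathrm{xc}(G))^{15(\omega-1)},\qquad \chi(G)\le (c\log \mathrm{xc}_+(G))^{43(\omega-1)} .$$
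For example, for fixed $\delta>0$, *every* triangle-free graph with stability number at most $n^{1-\delta}$ needs semidefinite formulations of size $\exp(n^{\Omega(\delta)})$. We show that all these exponents must grow linearly with $\omega$. Under a circuit complexity hypothesis, we also obtain a similar bound for every hereditary class in which the stable set problem is solvable in polynomial time.

## 2. Notations and basic properties

Graphs are finite and simple, and $\log$ is to base 2. The stability, clique and chromatic numbers are denoted by $\alpha$, $\omega$ and $\chi$. For a vertex set $Y$ we write $G[Y]$ for the induced subgraph and $\alpha(Y)$ for its stability number. The set of vertices outside $Y$ with a neighbour in $Y$ is $\Gamma(Y)$, and $\Gamma[Y]:=Y\cup\Gamma(Y)$.

Let $STAB(G)$ be the convex hull of the incidence vectors of the stable sets of $G=(V,E)$, and let
$$FRAC(G):=\{x\in[0,1]^V: x_u+x_v\le1\text{ for all }\{u,v\}\in E\}.$$
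Given a convex set $P\subseteq[0,1]^V$, let $K$ be the cone generated by $\{1\}\times P$. The set $N(P)$ consists of those $x$ for which some symmetric matrix $Y$ satisfies
$$Ye_0=\operatorname{diag}(Y)=\binom1x,\qquad Ye_v\in K,\quad Y(e_0-e_v)\in K\quad(v\in V).$$
Requiring $Y$ to be positive semidefinite gives $N_+(P)$; see [13]. The ranks $r(G)$ and $r_+(G)$ are the least numbers of applications of $N$ and $N_+$, respectively, that turn $FRAC(G)$ into $STAB(G)$.

A *pseudoexpectation of level $k$* on a set $\Omega\subseteq\{0,1\}^V$ is a linear functional $\mathcal L$ on the polynomials of degree at most $2k$ such that

- $\mathcal L(1)=1$;
- $\mathcal L(p^2)\ge0$ whenever $\deg p\le k$;
- $\mathcal L(p)=0$ whenever $p$ vanishes on $\Omega$.

The $k$th Lasserre relaxation of $STAB(G)$ consists of the points $(\mathcal L(x_v))_{v\in V}$, where $\mathcal L$ is a pseudoexpectation of level $k$ on the incidence vectors of stable sets. The least $k\ge1$ for which it equals $STAB(G)$ is $r_L(G)$, also called the theta rank. The graphs with $r_L(G)=1$ are exactly the perfect graphs [5]. We have $r_+(G)\le\alpha(G)$ by [13] and $r_L(G)\le\alpha(G)$ by [9].

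The linear extension complexity of a polytope is the least number of facets of a polytope that maps affinely onto it. The semidefinite extension complexity is the least $d$ such that the polytope is an affine image of an affine section of the cone of $d\times d$ positive semidefinite matrices. Neither increases on passing to a face or to an affine image. For $STAB(G)$ we denote them by $\mathrm{xc}(G)$ and $\mathrm{xc}_+(G)$, so $\mathrm{xc}_+(G)\le \mathrm{xc}(G)$.

We will use the following results.

**Lemma 1.** (Lipták and Tunçel [12, Corollary 2 and Theorem 16]) *If $J$ is an induced subgraph of $G$, or if $G$ arises from $J$ by replacing an edge with a path of odd length, then $r_+(G)\ge r_+(J)$.*

**Theorem 2.** (Au and Tunçel [1]) *For every $k\ge1$ there is a graph with $3k$ vertices and $N_+$-rank $k$.*

**Theorem 3.** (Grigoriev [6], Laurent [10]) *For odd $t\ge3$ there is a pseudoexpectation $\mathcal L_0$ of level $(t-1)/2$ on $\{0,1\}^t$ with $\mathcal L_0\big((\xi_1+\dots+\xi_t-t/2)^2\big)=0$.*

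The *correlation polytope* $COR(m)$ is the convex hull of the vectors $(\xi_i\xi_j)_{1\le i\le j\le m}$ with $\xi\in\{0,1\}^m$. An exponential lower bound on its linear extension complexity was first proved by Fiorini et al. [4].

**Theorem 4.** (Kaibel and Weltge [7]; Lee, Raghavendra and Steurer [11]) *The linear extension complexity of $COR(m)$ is at least $(3/2)^m$. Its semidefinite extension complexity is at least $2^{\gamma m^{2/13}}$, where $\gamma>0$ is an absolute constant.*

For the linear operator $N$, a connection with colouring is classical. The constant vector with entries $1/(k+2)$ survives $k$ rounds [13], so the fractional chromatic number is at most $r(G)+2$. This argument does not extend to semidefinite relaxations. They imply the eigenvalue bound on the stability number, and so can cut off arbitrarily small constant vectors even in triangle-free graphs.

Chudnovsky et al. [3] proved that the graphs with $r(G)\le1$ have bounded chromatic number, and that $\chi-\omega$ is bounded for h-perfect graphs, which form a subclass of the graphs with $r_+(G)\le1$. On these classes their bounds are stronger than ours. We know of no earlier bound covering all graphs of a given $N_+$-rank, or all graphs with $r_L(G)\le2$.

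Lower bounds on extension complexity are known for specially constructed graphs [4, 11]. Braun, Fiorini and Pokutta [2] obtained them for random graphs by locating induced subdivisions. We use the same kind of reduction, with hypotheses only on $\chi$ and $\omega$.

On the structural side, Thomassen [20] showed that large chromatic number forces subdivisions with prescribed parities, but these need not be induced. Nguyen, Scott and Seymour [14] showed that excluding all induced subdivisions of $K_t$ forces a stable set of size $n/\operatorname{polylog} n$. Theirs is the closest earlier result, and we follow its plan of joining sparsely connected stars by short paths. The additional issue here is parity. Without control of parity the subdivision may be bipartite, and then its $N_+$-rank is zero.

## 3. Elementary facts about expansion

Throughout this section, $\ell\ge1$ is an integer and $\varepsilon:=1/(4\ell)$. For a nonempty graph $H$ put
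$$\rho(H):=\frac{|V(H)|}{\alpha(H)},\qquad D(H):=\max_v|\Gamma[v]| .$$
When $H$ is fixed, we write $V$, $n$, $\rho$ and $D$ for $V(H)$, $|V(H)|$, $\rho(H)$ and $D(H)$. We call $H$ an *expander* if $n\le2^\ell$ and
$$|\Gamma(Y)|\ge\varepsilon|Y|\quad\text{for all }Y\subseteq V\text{ with }|Y|\le 3n/4, \tag{1}$$
$$\sum_{v\in V}|\Gamma[v]|\ge\varepsilon nD. \tag{2}$$
Expanders are obtained by an extremal choice, in the spirit of Komlós and Szemerédi [8].

**Lemma 5.** *Every nonempty graph $G$ with at most $2^\ell$ vertices has an induced subgraph $H$ that is an expander and satisfies $\rho(H)\ge\rho(G)/4$.*

*Proof.* Choose a nonempty induced subgraph $H$ maximizing $\rho(H)\,\big(|V(H)|\,D(H)\big)^{-1/\ell}$. For $G$ itself this quantity is at least $\rho(G)/4$, so $\rho(H)\ge\rho(G)/4$. By maximality, every nonempty $Y\subseteq V$ satisfies
$$\rho\,\alpha(Y)\ge|Y|\left(\frac{nD}{|Y|\,D(H[Y])}\right)^{1/\ell}\ge |Y|. \tag{3}$$

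Let $|Y|\le3n/4$ and $Y':=V\setminus\Gamma[Y]$. There are no edges between $Y$ and $Y'$, so
$$n=\rho\,\alpha(H)\ge\rho\,\alpha(Y)+\rho\,\alpha(Y')\ge(4/3)^{1/\ell}|Y|+|Y'|.$$
Since $(4/3)^{1/\ell}\ge1+\varepsilon$, this gives (1).

Now let $Y$ be the set of vertices $v$ with $|\Gamma[v]|\le D/2$. By (3), $|Y|\le2^{-1/\ell}n\le(1-2\varepsilon)n$. Hence at least $2\varepsilon n$ vertices have $|\Gamma[v]|>D/2$, which gives (2). □

Call a set $W\subseteq V$ *expanding* if $|\Gamma(Y)\cap W|\ge\varepsilon|Y|/2$ for all $Y\subseteq W$ with $|Y|\le n/2$. In an expander, $V$ itself is expanding.

**Lemma 6.** *Let $H$ be an expander and let $X\subseteq V$ satisfy $|X|\le\varepsilon^2n/24$. Then there is an expanding set $W\subseteq V\setminus X$ with $|V\setminus W|\le\varepsilon n/8$.*

*Proof.* Let $Q\subseteq V\setminus X$ be a largest set with $|Q|\le3n/4$ and $|\Gamma(Q)\setminus X|\le\varepsilon|Q|/2$. The empty set satisfies these conditions, so $Q$ exists. By (1) we have $|Q|\le2|X|/\varepsilon\le n/4$. Put $W:=V\setminus(X\cup\Gamma[Q])$. Then
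$$|V\setminus W|\le|X|+(1+\varepsilon/2)|Q|\le3|X|/\varepsilon\le\varepsilon n/8 .$$
If some $Y\subseteq W$ with $|Y|\le n/2$ had $|\Gamma(Y)\cap W|<\varepsilon|Y|/2$, then $Q\cup Y$ would contradict the choice of $Q$. □

**Lemma 7.** *Let $W$ be an expanding set in an expander $H$. Let $U\subseteq V$ and $Y\subseteq W$ satisfy $|Y|>5|U|/\varepsilon$. Then more than $n/2$ vertices are within distance $\varepsilon^{-2}$ of $Y\setminus U$ in $H[W\setminus U]$.*

*Proof.* Let $Y_i$ be the set of vertices within distance $i$ of $Y\setminus U$ in this graph. Then $|Y_0|>4|U|/\varepsilon$. As long as $|Y_i|\le n/2$, we have
$$|Y_{i+1}|\ge(1+\varepsilon/2)|Y_i|-|U|\ge(1+\varepsilon/4)|Y_i| .$$
So the size at least doubles every $4/\varepsilon$ steps until it exceeds $n/2$. As $n\le2^\ell$, this takes at most $4\ell/\varepsilon=\varepsilon^{-2}$ steps. □

A *star* is a pair $(z,B)$, where $z$ is a vertex and $B$ is a nonempty stable subset of $\Gamma(z)$. It lies *in* $W$ if $\{z\}\cup B\subseteq W$. The next lemma supplies the large starting sets needed in Lemma 7.

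**Lemma 8.** *Let $H$ be an expander with $\rho\ge16/\varepsilon$. Suppose that $\alpha(Y)\ge|Y|/\kappa$ whenever $Y$ is contained in the neighbourhood of a vertex. If $W\subseteq V$ and $|V\setminus W|\le\varepsilon n/8$, then there is a star $(z,B)$ in $W$ such that*
$$|\Gamma[B']\cap W|\ge\frac{\varepsilon^2\rho}{64\kappa}\,D\qquad\text{for all }B'\subseteq B\text{ with }|B'|\ge|B|/2 .$$

*Proof.* Put $\theta:=\varepsilon\rho/8\ge2$, and start with $W':=W$. While $W'$ contains a stable set $I$ with $|\Gamma[I]\cap W'|<\theta|I|$, delete $\Gamma[I]$ from $W'$. The union of the sets $I$ used is stable, so at most $\theta\alpha(H)=\varepsilon n/8$ vertices are deleted.

At the end $|V\setminus W'|\le\varepsilon n/4$, and (2) gives
$$\sum_{v\in W'}|\Gamma[v]\cap W'|\ge\varepsilon nD-2|V\setminus W'|D\ge\varepsilon nD/2 .$$
Choose $z\in W'$ with $|\Gamma[z]\cap W'|\ge\varepsilon D/2$. Since the process has stopped, we also have $|\Gamma[z]\cap W'|\ge\theta\ge2$. Therefore $|\Gamma(z)\cap W'|\ge\varepsilon D/4$.

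Let $B\subseteq\Gamma(z)\cap W'$ be stable with $|B|\ge\varepsilon D/(4\kappa)$. Every $B'\subseteq B$ satisfies $|\Gamma[B']\cap W'|\ge\theta|B'|$, and the claim follows. □

## 4. Induced subdivisions with prescribed parities

A *parity pattern* $\pi$ for $K_t$ labels each edge of $K_t$ as even or odd. An *induced $\pi$-subdivision* in $G$ consists of distinct, pairwise nonadjacent vertices $a_1,\dots,a_t$ and internally disjoint $a_i$–$a_j$ paths $P_{ij}$ for $i<j$. The length of $P_{ij}$ must have the parity given by $\pi$, and the union of the paths must be an induced subgraph of $G$ that is a subdivision of $K_t$.

Parity will be controlled by the next lemma. Comparing paths that descend through distance levels is a standard device in the study of odd holes; see [18]. Here two systems of levels meet in a maximal clique.

**Lemma 9.** *Let $A$ and $R$ be disjoint vertex sets of a graph $H$, with no edges between them, each inducing a connected subgraph. Let $a\in A$ and $z\in R$. For $y\in\Gamma(A)\cap\Gamma(R)$, let $p(y)$ be the distance in $H[A]$ from $a$ to $\Gamma(y)\cap A$, and let $q(y)$ be the distance in $H[R]$ from $z$ to $\Gamma(y)\cap R$.*

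*Suppose that $K\subseteq\Gamma(A)\cap\Gamma(R)$ is a maximal clique of $H$ on which these functions take constant values $p$ and $q$. Then $H[A\cup K\cup R]$ contains induced $a$–$z$ paths of lengths $p+q+2$ and $p+q+3$.*

*Proof.* Let $A_p$ be the set of vertices at distance $p$ from $a$ in $H[A]$, and let $R_q$ be the set at distance $q$ from $z$ in $H[R]$. Every vertex of $K$ has neighbours in both sets, and none in earlier levels. Joining a vertex of $K$ to $a$ and to $z$ by shortest paths through $A$ and $R$ gives an induced path of length $p+q+2$.

For the second path, choose $s\in A_p\cup R_q$ with the largest number of neighbours in $K$. By symmetry, assume $s\in A_p$. Since $K$ is a maximal clique, some $y'\in K$ is not adjacent to $s$. Let $s'\in R_q$ be a neighbour of $y'$. By the choice of $s$, some $y\in K$ is adjacent to $s$ but not to $s'$. Thus $syy's'$ is an induced path. Extending it by shortest paths in $H[A]$ and $H[R]$ gives an induced $a$–$z$ path of length $p+q+3$. □

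**Theorem 10.** *There is an absolute constant $c_0\ge4$ with the following property. Let $t\ge2$ and let $\pi$ be a parity pattern for $K_t$. If a graph $G$ with at least two vertices has no induced $\pi$-subdivision, then*
$$\alpha(G)\ge\frac{|V(G)|}{\big(c_0\,t^5\log^9|V(G)|\big)^{\omega(G)-1}} .$$

*Proof.* Put $\ell:=\lceil\log|V(G)|\rceil$ and $\varepsilon:=1/(4\ell)$, and define
$$L:=202\,\varepsilon^{-3},\qquad \eta:=\frac1{2t^2L},\qquad \Lambda:=\frac{16t}{\varepsilon\eta^2},\qquad \lambda:=\frac{64\Lambda}{\varepsilon^2}=1024\cdot404^2\,t^5\varepsilon^{-9}.$$
We prove by induction on $w$ that every nonempty induced subgraph $G'$ of $G$ with $\omega(G')\le w$ has $\rho(G')\le(4\lambda)^{w-1}$. Since $\ell\le2\log|V(G)|$, this implies the theorem.

The case $w=1$ is trivial. Let $w\ge2$, put $\kappa:=(4\lambda)^{w-2}$, and suppose that the assertion holds for $w-1$ but fails for $w$. By Lemma 5, $G$ has an induced subgraph $H$ that is an expander with $\omega(H)\le w$ and $\rho(H)\ge\lambda\kappa$. From now on all notation refers to $H$. We will obtain a contradiction by constructing an induced $\pi$-subdivision in $H$.

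By the induction hypothesis, a set $Y\subseteq V$ with no clique of size $w$ satisfies $|Y|\le\kappa\,\alpha(Y)\le\kappa n/\rho$. Hence
$$\text{every set of more than } n/\lambda \text{ vertices contains a clique of size } w. \tag{4}$$
The neighbourhood of a vertex has no clique of size $w$, so Lemma 8 applies. Thus every $W$ with $|V\setminus W|\le\varepsilon n/8$ contains a star $(z,B)$ with
$$|\Gamma[B']\cap W|\ge\Lambda D\qquad\text{for all }B'\subseteq B\text{ with }|B'|\ge|B|/2. \tag{5}$$
In particular, $n\ge\Lambda D$, and every such star has $|B|\ge\Lambda\ge1/\eta$. Writing $u:=4tD/\eta$, we have $\Lambda D=4u/(\varepsilon\eta)\ge400\,\varepsilon^{-3}u$. Therefore
$$\Lambda D>5u/\varepsilon\qquad\text{and}\qquad u\le\varepsilon^3n/400. \tag{6}$$

For $0<\delta\le1$, define the *$\delta$-shadow* of a star $(z,B)$ to be
$$\Gamma[z]\cup\{v\in V:|\Gamma[v]\cap B|>\delta|B|\}.$$
By double counting it has at most $2D/\delta$ vertices. Call $v$ *light for $B$* if $|\Gamma[v]\cap B|\le\eta|B|$. Every vertex outside the $\eta$-shadow is light for $B$. For a star satisfying (5), the vertices of $B$ are light too, because $B$ is stable and $|B|\ge1/\eta$.

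*Step 1: the branch vertices.* Choose stars $(a_1,B_1),\dots,(a_t,B_t)$ satisfying (5) in succession, each lying outside the $\eta^2$-shadows of the earlier ones. This is possible because
$$2tD/\eta^2=\varepsilon\Lambda D/8\le\varepsilon n/8 .$$
Let $Z_k$ be the $\eta$-shadow of $(a_k,B_k)$. We claim that
$$a_i\notin Z_j\quad\text{and}\quad|B_i\cap Z_j|\le2\eta|B_i|\qquad\text{for all } i\ne j. \tag{7}$$
For $i>j$ this is immediate, so let $i<j$. The set $\Gamma[a_i]$ misses $\{a_j\}\cup B_j$, so $a_i\notin Z_j$. Each $v\in\{a_j\}\cup B_j$ has $|\Gamma[v]\cap B_i|\le\eta^2|B_i|$. Thus at most $\eta^2|B_i|$ vertices of $B_i$ lie in $\Gamma[a_j]$. By double counting, at most $\eta|B_i|$ of them fail to be light for $B_j$. This proves (7). In particular, the vertices $a_k$ are distinct and pairwise nonadjacent.

*Step 2: the vertices available for the next path.* We construct the paths one at a time. Each will have at most $L$ vertices, and its inner vertices will be light for all of $B_1,\dots,B_t$.

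Suppose that $P_{ij}$ is to be constructed next, and let $S$ be the set of inner vertices of the earlier paths. Then
$$|S|+2L\le\Big(\binom t2+1\Big)L\le\frac1{4\eta}. \tag{8}$$
Put
$$U:=\Gamma[S]\cup Z_1\cup\dots\cup Z_t,\qquad B_k^*:=B_k\setminus\Big(\Gamma[S]\cup\bigcup_{h\ne k}Z_h\Big)\quad(k=i,j).$$
By (8) and $t\ge2$,
$$|U|+2LD+2D/\eta\le u. \tag{9}$$
Also $(|S|+2L+2t)\eta\le1/2$. Together with (7), this shows that $B_k^*$ contains at least half of $B_k$, and still does so after deleting the closed neighbourhoods of $2L$ further vertices that are light for $B_k$.

It suffices to find induced $a_i$–$a_j$ paths of both parities, each with at most $L$ vertices, whose inner vertices lie in
$$(V\setminus U)\cup B_i^*\cup B_j^*. \tag{10}$$
Indeed, the vertices in (10) are light for every $B_k$, lie outside $\Gamma[S]$, and lie outside $\Gamma[a_k]$ for $k\ne i,j$. We can therefore take as $P_{ij}$ the path of the required parity.

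*Step 3: a connected set around $a_i$.* Apply Lemma 7 with $W=V$ and $Y=\Gamma[B_i^*]$. Its hypothesis holds by (5), (6) and (9). It follows that in the subgraph induced by $(V\setminus U)\cup B_i^*\cup\{a_i\}$, more than $n/2$ vertices are within distance $\varepsilon^{-2}+2$ of $a_i$.

List these vertices in order of their distance from $a_i$. Let $A$ be the shortest initial segment of the list with
$$|\Gamma[A]|\ge\varepsilon^2n/48. \tag{11}$$
Every vertex of $A$ is within distance $\varepsilon^{-2}+2$ of $a_i$ in $H[A]$. By the minimality of $A$, together with (6) and (9), the set $X:=\Gamma[A]\cup U$ satisfies
$$|X|\le\varepsilon^2n/48+D+|U|\le\varepsilon^2n/24 .$$

*Step 4: paths of both parities to an auxiliary star.* Apply Lemma 6 to $X$, obtaining an expanding set $W$. Choose a star $(z,B)$ in $W$ satisfying (5), and let $Z$ be its $\eta$-shadow. Let $H'$ be the subgraph induced by
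$$(V\setminus(X\cup Z))\cup B\cup\{z\}.$$
No vertex of $H'$ lies in $X$. By Lemma 7, applied to $W$, the forbidden set $Z$ and the starting set $\Gamma[B]\cap W$, more than $n/2$ vertices are within distance $\varepsilon^{-2}+2$ of $z$ in $H'$.

Among the next $200\varepsilon^{-3}$ distance levels of $H'$, some level $\Sigma$, possibly empty, has at most $\varepsilon^3n/400$ vertices. Let $R$ be the union of all levels before $\Sigma$. Then $|R|>n/2$, and every vertex of $R$ is within distance $\varepsilon^{-2}+1+200\varepsilon^{-3}$ of $z$ in $H[R]$. Since $R$ misses $\Gamma[A]$, the sets $A$ and $R$ are disjoint and have no edges between them.

We show that they have many common neighbours. Put
$$C:=(\Gamma(A)\cap\Gamma(R))\setminus(U\cup Z),\qquad T:=V\setminus\Gamma[R].$$
We have $|T|<n/2$ and $\Gamma(T)\subseteq\Gamma(R)$, so (1) gives $|T|\le|\Gamma(R)|/\varepsilon$. Since $\Gamma[A]\subseteq T\cup\Gamma(R)$, it follows from (11) that $|\Gamma(R)|\ge\varepsilon^3n/96$. On the other hand,
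$$\Gamma(R)\subseteq C\cup U\cup Z\cup\Sigma,$$
and $|U\cup Z|\le\varepsilon^3n/400$ by (6) and (9). Hence $|C|\ge\varepsilon^3n/200$.

Consider the functions $p$ and $q$ of Lemma 9, with $a=a_i$. They take at most $2\varepsilon^{-2}$ and $201\varepsilon^{-3}$ values, respectively. So both are constant on a subset of $C$ of size at least
$$\varepsilon^8n/80400>n/\lambda .$$
By (4), this subset contains a clique of size $w$, which is a maximal clique of $H$. Lemma 9 now gives induced $a_i$–$z$ paths $Q_1$ and $Q_2$ of different parities in $H[A\cup C\cup R]$. Each has length at most $200\varepsilon^{-3}+2\varepsilon^{-2}+6$.

*Step 5: continuing to $a_j$.* Put $M:=(V(Q_1)\cup V(Q_2))\setminus\{z\}$, so that $|M\cup\{z\}|\le2L$. Every vertex of $M$ is light for $B$: those in $A$ have closed neighbourhoods disjoint from $B$, and the others lie in $B$ or outside $Z$. Moreover,
$$M\cup\{z\}\subseteq(V\setminus U)\cup B_i^*\cup\{a_i\}.$$
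This set misses $Z_j$, so its vertices are light for $B_j$ and are not adjacent to $a_j$. Define
$$B':=B\setminus\Gamma[M],\qquad B_j':=B_j^*\setminus\Gamma[M\cup\{z\}],\qquad U':=U\cup\Gamma[M\cup\{z\}].$$
Then $|B'|\ge|B|/2$, $|B_j'|\ge|B_j|/2$ and $|U'|\le u$.

Apply Lemma 7 to the expanding set $V$, the forbidden set $U'$, and each of the starting sets $\Gamma[B']$ and $\Gamma[B_j']$. The two resulting sets have more than $n/2$ vertices each, so they meet. Consequently the subgraph induced by
$$(V\setminus U')\cup B'\cup B_j'\cup\{z,a_j\}$$
contains a $z$–$a_j$ path of length at most $2\varepsilon^{-2}+4$. Let $Q_3$ be a shortest such path.

No vertex of $Q_3$ other than $z$ lies in $\Gamma[M]$. Therefore $Q_1\cup Q_3$ and $Q_2\cup Q_3$ are induced $a_i$–$a_j$ paths of different parities. Their inner vertices lie in (10), and each has at most $200\varepsilon^{-3}+4\varepsilon^{-2}+11\le L$ vertices.

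This is what Step 2 required. After all pairs have been treated, the paths form an induced $\pi$-subdivision, a contradiction. □

**Corollary 11.** *Under the hypotheses of Theorem 10,*
$$\chi(G)\le\big(c_0\,t^5\log^{10}|V(G)|\big)^{\omega(G)-1}.$$

*Proof.* Assume $\omega(G)\ge2$, as otherwise $\chi(G)=1$. Let $n:=|V(G)|$ and $\rho_0:=(c_0t^5\log^9n)^{\omega(G)-1}$. By Theorem 10, every vertex set $Y$ contains a stable set of size at least $|Y|/\rho_0$. After $j$ successive deletions of a maximum stable set, at most $ne^{-j/\rho_0}$ vertices remain. Hence $\chi(G)\le\rho_0\ln n+1\le\rho_0\log n$. □

*Remark 1.* Some dependence on $|V(G)|$ is necessary in Corollary 11. Pawlik et al. [15] showed that there are triangle-free graphs of arbitrarily large chromatic number with no induced subdivision of $K_5$ in which every edge is subdivided.

## 5. On the ranks of graphs with large chromatic number

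Let $\tau(G)$ be the largest $t$ such that $G$ has an induced $\pi$-subdivision for the pattern on $K_t$ with all edges odd. A single vertex counts for $t=1$. Corollary 11 with $t=\tau(G)+1\le2\tau(G)$ gives, for every graph with $n\ge2$ vertices,
$$\chi(G)\le\big(32c_0\,\tau(G)^5\log^{10}n\big)^{\omega(G)-1}. \tag{12}$$
It remains to bound $\tau(G)$ in terms of the stable set polytope.

Fix an all-odd induced subdivision of $K_t$ in $G$. Each of its paths has length at least 3. For a graph $J$ on $\{1,\dots,t\}$, let $G_J$ be the subgraph induced by $a_1,\dots,a_t$ and the paths $P_{ij}$ with $\{i,j\}\in E(J)$. Then $G_J$ arises from $J$ by replacing every edge with an odd path.

For $i<j$, let $b_{ij}$ be the neighbour of $a_j$ on $P_{ij}$, and define the linear functions
$$\xi_i:=x_{a_i},\qquad y_{ij}:=x_{a_i}-x_{b_{ij}} .$$
Let $F$ be the face of $STAB(G)$ given by the following equations: $x_v=0$ for every $v$ outside the subdivision, and $x_v+x_{v'}=1$ for every edge $\{v,v'\}$ of each $P_{ij}$ that is not incident with $b_{ij}$.

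**Lemma 12.** *Every vertex of $F$ satisfies $y_{ij}\ge\xi_i\xi_j$ for all $i<j$. For each $\xi\in\{0,1\}^t$ there is a vertex $\varphi(\xi)$ of $F$ with these values of $\xi_i$ and with $y_{ij}=\xi_i\xi_j$ for all $i<j$. The coordinates of $\varphi$ are polynomials of degree at most 2.*

*Proof.* On $F$, the coordinates along $P_{ij}$ alternate between $\xi_i$ and $1-\xi_i$ up to the vertex before $b_{ij}$. Since the path is odd, that vertex has value $1-\xi_i$. For a 0–1 vector, the two remaining edge inequalities therefore say that $x_{b_{ij}}\le\xi_i(1-\xi_j)$. This proves the first claim. Taking equality for all $i<j$ defines $\varphi(\xi)$. □

**Proposition 13.** *Every nonempty graph $G$ satisfies $\tau(G)\le3r_+(G)+2$ and $\tau(G)\le4r_L(G)$.*

*Proof.* Suppose $\tau(G)\ge3k$ with $k\ge1$. Take $t=3k$ and let $J$ be the graph of Theorem 2. Lemma 1 gives $r_+(G)\ge r_+(G_J)\ge k$. This proves the first inequality.

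For the second, let $k:=r_L(G)$ and suppose $\tau(G)\ge t:=4k+1$. The pseudoexpectation $\mathcal L_0$ of Theorem 3 has level $2k$. By Lemma 12,
$$\mathcal L(p):=\mathcal L_0(p\circ\varphi)$$
is a pseudoexpectation of level $k$ on the stable sets of $G$. Hence $x^*:=(\mathcal L(x_v))_{v\in V(G)}$ lies in $STAB(G)$. Since $\varphi$ satisfies the equations defining $F$, so does $x^*$, and thus $x^*\in F$.

Consider the affine function
$$g(x):=\frac{t^2}4+(1-t)\sum_i\xi_i+2\sum_{i<j}y_{ij}.$$
At every vertex of $F$ we have $g\ge(\sum_i\xi_i-t/2)^2\ge1/4$, because $t$ is odd. So $g(x^*)\ge1/4$. But $g\circ\varphi=(\sum_i\xi_i-t/2)^2$ on $\{0,1\}^t$, so Theorem 3 gives $g(x^*)=0$. This is a contradiction. □

**Theorem 14.** *There is an absolute constant $c$ with the following property. If $G$ has $n\ge2$ vertices, $k\ge1$, and $r_+(G)\le k$ or $r_L(G)\le k$, then*
$$\chi(G)\le\big(c\,k^5\log^{10}n\big)^{\omega(G)-1}.$$

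*Proof.* Proposition 13 gives $\tau(G)\le5k$. Now apply (12). □

*Remark 2.* Read in the other direction, these results give lower bounds for individual graphs. Let $G$ be triangle-free with $n\ge2$ vertices and $\alpha(G)\le n^{1-\delta}$. Theorem 10 gives $\tau(G)=\Omega(n^{\delta/5}/\log^{9/5}n)$. For fixed $\delta>0$ and large $n$, the same lower bound follows for $r_+(G)$ and $r_L(G)$.

## 6. On extended formulations and algorithms

The argument is not tied to any particular hierarchy.

**Theorem 15.** *There is an absolute constant $c$ such that every graph $G$ with at least two vertices satisfies*
$$\chi(G)\le\big(c\log \mathrm{xc}(G)\big)^{15(\omega(G)-1)}\qquad\text{and}\qquad\chi(G)\le\big(c\log \mathrm{xc}_+(G)\big)^{43(\omega(G)-1)}.$$

*Proof.* Suppose $\tau(G)\ge t=2m$ with $m\ge1$. We show that a face of $STAB(G)$ maps linearly onto $COR(m)$.

Let $F'$ be the face of $F$ on which all edge inequalities of the paths $P_{j,m+j}$, $1\le j\le m$, hold with equality. On $F'$ we have $\xi_{m+j}=1-\xi_j$, and $F'$ contains $\varphi(\xi)$ for every $\xi\in\{0,1\}^{2m}$ with this property. By Lemma 12, the inequalities
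$$y_{ij}+y_{i,m+j}\ge\xi_i\qquad(1\le i<j\le m)$$
are valid for $F'$. Let $F''$ be the face of $F'$ on which they are all tight. It contains all the points $\varphi(\xi)$ just mentioned, and each of its vertices satisfies $y_{ij}=\xi_i\xi_j$ for $i<j\le m$. So the functions $\xi_i$ and $y_{ij}$ with indices at most $m$ map $F''$ onto $COR(m)$.

Put $s:=\log \mathrm{xc}(G)$ and $s_+:=\log \mathrm{xc}_+(G)$. The polytope $STAB(G)$ has dimension $n:=|V(G)|\ge2$, so $\mathrm{xc}(G)\ge n$ and $\mathrm{xc}_+(G)^2\ge n$. Thus $s,s_+\ge1$, $\log n\le s$ and $\log n\le2s_+$. Theorem 4 gives
$$\tau(G)=O(s)\qquad\text{and}\qquad\tau(G)=O(s_+^{13/2}).$$
Substituting into (12) proves both bounds. □

The exponents in Theorems 14 and 15 cannot be lowered below $\omega/2$.

**Proposition 16.** *For each fixed $w\ge2$ and all large $k$, there is a graph $G$ with $\omega(G)\le w$ and $k^{O(w)}$ vertices such that*
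$$r_+(G)\le k,\qquad r_L(G)\le k,\qquad \log \mathrm{xc}_+(G)\le\log \mathrm{xc}(G)\le k^{1+o(1)},\qquad\chi(G)\ge k^{w/2-o(1)}.$$

*Proof.* By Spencer's lower bound on Ramsey numbers [19], there is a graph with $\omega(G)\le w$, $\alpha(G)<k$ and $n=\Theta\big((k/\log k)^{(w+2)/2}\big)$ vertices. Both ranks are at most $\alpha(G)$. The graph has at most $n^k$ stable sets, so $\mathrm{xc}(G)\le n^k$. Finally, $\chi(G)\ge n/k$. □

A class of graphs is *hereditary* if it is closed under taking induced subgraphs. Rzążewski and Walczak [17] found a hereditary class of triangle-free graphs with unbounded chromatic number in which the stable set problem is solvable in polynomial time. Under a complexity hypothesis, the chromatic number in such a class can grow only polylogarithmically.

**Corollary 17.** *Assume that for some $\delta>0$ and all large $t$, every Boolean circuit computing the stability number of $t$-vertex graphs has size at least $2^{t^\delta}$. Let $\mathcal G$ be a hereditary class in which the stability number is computable in polynomial time. Then there is a constant $b$ such that every $G\in\mathcal G$ with $n\ge2$ vertices satisfies $\chi(G)\le(2\log n)^{b\,\omega(G)}$.*

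*Proof.* Let $t:=\tau(G)$. For every graph $J$ on $\{1,\dots,t\}$, the graph $G_J$ belongs to $\mathcal G$. Subdividing an edge twice raises the stability number by exactly one [16], so
$$\alpha(J)=\alpha(G_J)-\sum_{\{i,j\}\in E(J)}\frac{|E(P_{ij})|-1}2 .$$
With the subdivision hard-wired, the algorithm for $\mathcal G$ thus yields a circuit of size $n^{O(1)}$ that computes $\alpha(J)$ from the adjacency matrix of $J$. Hence $t=O(\log^{1/\delta}n)$, and (12) completes the proof. □

We have not been able to remove the factor $\log n$ from Theorem 14. By Remark 1, doing so would require obstructions other than induced subdivisions of cliques. We expect that such obstructions exist.

**Conjecture 18.** *There is a function $f$ such that $\chi(G)\le f(r_L(G),\omega(G))$ for every graph $G$.*
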